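# Exact Asymptotic Rates of Constant-Composition and Sphere-Shaping Matchers with Quantized Branching Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution matcher based on arithmetic coding loses rate because its probability model is quantized and because its registers are finite. Pikus, Xu and Kramer bounded both losses from above. This work determines the first loss. Let the coder use exact interval arithmetic and choose its branching probabilities from a finite table, by an arbitrary function of the past output. We give a single-letter formula for the largest asymptotic rate of a one-to-one matcher under a composition or an energy constraint. For a fixed type with full support on $m$ symbols, probabilities that are multiples of $1/\Theta$ cost $(m-1)/\Theta+O(\Theta^{-2})$ nats per symbol, and D'Hondt rounding attains the optimal rate. The best table with $K$ nondeterministic entries loses $(C+o(1))K^{-2/(m-1)}$, where $C$ is expressed through the covering density of a simplex. For balanced binary codes the best rate is exactly $\log_2(2\cos(\pi/(K+3)))$ bits. For sphere shaping the least loss has order $K^{-2}$ on every fixed alphabet, with an explicit constant. We also obtain two-sided bounds for finite registers.

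## I. Introduction

A distribution matcher (DM) is an invertible map from $k$ uniform bits to $n$ symbols whose statistics imitate a target distribution. DMs are the shaping component of probabilistic amplitude shaping [1]. The constant-composition DM (CCDM) [2] prescribes how often each symbol occurs in a codeword, whereas sphere shaping only bounds the codeword's energy. With infinite precision the two methods have the same asymptotic rate [3].

Both can be realized as arithmetic coding based DMs (AC-DMs) [2], [4], following earlier work on constrained codes [5], [6]. Pikus, Xu and Kramer [7] analyzed AC-DMs with two precision parameters. The branching probabilities are rounded to multiples of $1/\Theta$, and the interval width has a mantissa of $w+1$ bits. They proved that the input length decreases by at most

$$\max_{\mathbf c}\ \sum_{i=1}^{n}\log_2\left(1+\frac{\epsilon+2^{-w}}{P(c_i\mid \mathbf c_1^{i-1})}\right),\tag{1}$$

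up to integer rounding. Here $P$ is the unrounded model, $\mathbf c$ ranges over its support, and $\epsilon$ is the model error, which has order $1/\Theta$. Their CCDM avoids the model error by changing $\Theta$ at every symbol, which requires division by a variable integer. If $\Theta$ is fixed, say to a power of two, then (1) has order at least $(\ln\Theta)/\Theta$ per symbol.

Other low-precision schemes include bounded-precision enumerative shaping [8], Log-CCDM [9], and Ryabko's arithmetic coder for general constraints [10]. These works give constructions and upper bounds on the loss. Probability quantization has also been studied for compression [11], [12], where a distribution that can be represented exactly costs nothing. We know of no converse for matchers that covers all ways of using a quantized model. Such a converse has to allow a model that remembers its rounding errors and tries to compensate for them.

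In this work we prove such a converse and show that it is attained. For exact interval arithmetic, long blocks and a fixed target with full support on $m$ symbols, the least rate-loss in nats per symbol is as follows.

| Codebook | Branching probabilities | Least rate-loss |
|---|---|---|
| constant composition | multiples of $1/\Theta$ | $(m-1)/\Theta+O(\Theta^{-2})$ |
| constant composition | best table of size $K$ | $(C_Q+o(1))K^{-2/(m-1)}$ |
| energy constraint | best table of size $K$ | $(C^\circ+o(1))K^{-2}$, with $C^\circ\le\pi^2/2$ |

The first line shows that the logarithm in (1) can be removed, and that no further gain is possible for a given $\Theta$. The second shows that a non-uniform table doubles the exponent of a uniform table of equal size. The third separates sphere shaping from the CCDM when $m\ge3$.

We use three classical tools: Blackwell's approachability argument [13], the Jefferson–D'Hondt apportionment method [14], and the point-density method of high-resolution quantization [15].

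Sec. II defines table-based AC-DMs, and Sec. III derives their rate. Sec. IV treats rounding to multiples of $1/\Theta$, and Sec. V optimizes the table. Sec. VI evaluates the formulas for the examples of [7].

The alphabet is $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and $d=m-1$. The set of distributions on $\mathcal A$ is $\mathcal P$, those with full support form $\mathcal P_+$, and $e_a$ is the point mass at $a$. Vector inequalities hold coordinatewise. The composition $\gamma$ of a sequence is its vector of symbol counts, its type is $\gamma/n$, and $\mathcal T_\gamma$ is the set of sequences with composition $\gamma$. Entropy $\mathbb H$, divergence $\mathbb D$ and rates are in nats unless bits are specified. We use the standard bounds

$$(n+1)^{-d}e^{n\mathbb H(\gamma/n)}\le|\mathcal T_\gamma|\le e^{n\mathbb H(\gamma/n)}.\tag{2}$$

## II. Table-Based Distribution Matching

**Definition 1** (Table and model). A *table* is a finite set $\mathcal B\subset\mathcal P$ that contains $e_1,\dots,e_m$. Its *size* is the number of its other entries. A *model* assigns an entry $B_{\mathbf s}\in\mathcal B$ to every sequence $\mathbf s$ of length less than $n$.

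The point masses are not counted because a forced symbol needs no arithmetic. The map $\mathbf s\mapsto B_{\mathbf s}$ may depend on $n$ and $k$, and it may use unlimited memory and computation.

The empty sequence owns the interval $[0,1)$. The interval of $\mathbf s$, of width $y(\mathbf s)$, is partitioned into half-open intervals for the sequences $\mathbf sa$, such that

$$|y(\mathbf sa)-y(\mathbf s)B_{\mathbf s}(a)|\le\delta\,y(\mathbf s),\qquad B_{\mathbf s}(a)=0\ \Rightarrow\ y(\mathbf sa)=0.\tag{3}$$

Exact interval arithmetic has $\delta=0$. The algorithm of [7] satisfies (3) with $\delta=2^{-w}$, since it rounds each boundary to the nearest integer and keeps the mantissa at least $2^w$. **We take $\delta=0$ unless stated otherwise.**

The inputs are the points $j2^{-k}$ with $0\le j<2^k$. Each is mapped to the length-$n$ sequence whose interval contains it, and the sequences so obtained are the *codewords*. The DM is one-to-one if all final widths are at most $2^{-k}$. Our converse assumes only that the DM is one-to-one, and not this sufficient condition.

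We consider two kinds of constraint, each described by a set $\mathcal Q\subseteq\mathcal P$.

- **Constant composition.** All codewords have a prescribed composition $\gamma_n$, where $\gamma_n/n\to Q\in\mathcal P_+$. We put $\mathcal Q=\{Q\}$.
- **Multiple compositions.** The type of every codeword lies in a fixed closed convex set $\mathcal Q$ that has nonempty interior in $\mathcal P$.

*Sphere shaping* is of the second kind. Let $E_1,\dots,E_m$ be symbol energies, not all equal, and let $P_\beta(a)\propto e^{-\beta E_a}$. For a fixed $\beta_0>0$, put

$$Q=P_{\beta_0},\qquad \bar E=\sum_aQ(a)E_a,\qquad \mathcal Q=\Big\{P\in\mathcal P:\sum_aP(a)E_a\le\bar E\Big\}.\tag{4}$$

With an unrestricted model, both the CCDM and sphere shaping have asymptotic rate $\mathbb H(Q)$. The normalized divergence of a one-to-one CCDM of type $Q$ from a target $P_A$ is $\mathbb H(Q)-(k\ln2)/n+\mathbb D(Q\|P_A)$. Our CCDM rate-loss formulas therefore also give its least normalized divergence.

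## III. Bounding the Rate

**Definition 2** (Blocking vector). A vector $v\in(0,\infty)^m$ *blocks* $\mathcal B$ if every $B\in\mathcal B$ has a symbol $a$ with $B(a)\ge v_a$.

Since $e_a\in\mathcal B$, a blocking vector has $v_a\le1$ for all $a$. Every distribution in $\mathcal P_+$ is blocking. The rate-loss arises because a finite table is also blocked by vectors whose sum exceeds one.

**Lemma 1** (Converse). *Let $\delta\ge0$, let $v$ block $\mathcal B$, and suppose that $u_a=v_a-\delta>0$ for all $a$. Every one-to-one AC-DM with table $\mathcal B$ has a codeword $\mathbf c$ such that*

$$k\ln2\le\sum_{i=1}^n\ln\frac1{u_{c_i}}+\ln\frac2{\min_au_a}.\tag{5}$$

*Proof.* Build a sequence $\mathbf z$ by appending to each prefix $\mathbf s$ a symbol $a$ with $B_{\mathbf s}(a)\ge v_a$. By (3), $y(\mathbf z_1^{i})\ge u_{z_i}\,y(\mathbf z_1^{i-1})$ for all $i$.

Let $t\in\{0,\dots,n\}$ be the largest index with $y(\mathbf z_1^t)\ge2^{-k}$. The interval of $\mathbf z_1^t$ contains an input point, so some codeword $\mathbf c$ begins with $\mathbf z_1^t$. Since all $u_a\le1$, we have $\prod_{i\le n}u_{c_i}\le y(\mathbf z_1^t)$.

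If $t=n$, then $y(\mathbf z_1^t)<2\cdot2^{-k}$, since otherwise two inputs would share a codeword. If $t<n$, then $y(\mathbf z_1^t)\min_au_a\le y(\mathbf z_1^{t+1})<2^{-k}$. Both cases give (5). ∎

Let $b_{\min}$ be the smallest positive probability in the table. Let $\mathcal V$ be the finite set of blocking vectors with $v_a\in\{B(a):B\in\mathcal B\}$ for every $a$. Raising each coordinate of a blocking vector to the nearest such value gives a member of $\mathcal V$. For $x>-b_{\min}$, define

$$\rho(x)=\min_{v\in\mathcal V}\ \max_{P\in\mathcal Q}\ \sum_aP(a)\ln\frac1{v_a+x}.$$

**Theorem 1** (Rate of a table). *Fix a table $\mathcal B$ and a constraint of either kind. Let $k_n$ be the largest input length, over all models, of a one-to-one AC-DM that obeys the constraint. For $\delta=0$,*

$$R(\mathcal B,\mathcal Q):=\lim_{n\to\infty}\frac{k_n\ln2}{n}=\min_{v\text{ blocks }\mathcal B}\ \max_{P\in\mathcal Q}\ \sum_aP(a)\ln\frac1{v_a}.\tag{6}$$

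*For any arithmetic that satisfies (3) with $0\le\delta<b_{\min}$, all limit points of $(k_n\ln2)/n$ lie in $[\rho(\delta),\rho(-\delta)]$.*

*Proof.* See Appendix A. ∎

Since $\rho$ is continuous, (6) is also the limit of the finite-register rates as $w\to\infty$.

To interpret (6), we measure how well the table approximates a distribution $P$ by

$$F(P)=\min\{\lambda:\ B\le e^{\lambda}P\text{ for some }B\in\mathcal B\}.$$

We have $0\le F(P)\le\ln m$, where the upper bound comes from the point masses.

**Corollary 1** (Rate-loss). *The loss $\mathbb H(Q)-R(\mathcal B,\mathcal Q)$ equals*

$$\Lambda(\mathcal B,Q)=\sup_{P\in\mathcal P_+}\big[F(P)-\mathbb D(Q\|P)\big]\tag{7}$$

*for the CCDM. For sphere shaping it equals*

$$\Lambda^\circ(\mathcal B,Q)=\sup_{\beta\ge0}\big[F(P_\beta)-\mathbb D(Q\|P_\beta)\big].\tag{8}$$

*Proof.* Write $v=e^\lambda P$ with $P\in\mathcal P_+$. Then $v$ is blocking if and only if $\lambda\le F(P)$. Moreover, $\sum_aQ(a)\ln(1/v_a)=\mathbb H(Q)+\mathbb D(Q\|P)-\lambda$. This proves (7).

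For the set (4), linear programming duality writes the inner maximum in (6) as $\tau+\beta\bar E$, where $\beta\ge0$ and $\tau+\beta E_a\ge\ln(1/v_a)$ for all $a$. The vector $v'_a=e^{-\tau-\beta E_a}$ satisfies $v'\le v$, so it is blocking. Its inner maximum is also $\tau+\beta\bar E=\sum_aQ(a)\ln(1/v'_a)$. We may thus restrict (6) to multiples of the $P_\beta$, which gives (8). ∎

An accurate entry at $Q$ is therefore not enough. A gap in the table at any other $P$ also costs rate, discounted only by $\mathbb D(Q\|P)$.

## IV. Optimal Rounding for the CCDM

Let $\mathcal B_\Theta$ consist of all distributions whose probabilities are multiples of $1/\Theta$. This table contains the branching distributions of every rounded model of [7] with a fixed integer $\Theta$.

For a positive integer vector $\nu$, the vector $\nu/\Theta$ fails to block $\mathcal B_\Theta$ exactly when some nonnegative integer vector $j$ with sum $\Theta$ has $j_a\le\nu_a-1$ for all $a$. Hence

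$$\nu/\Theta\text{ blocks }\mathcal B_\Theta\iff\sum_a\nu_a\le\Theta+d.\tag{9}$$

Let $\mathcal N$ be the set of positive integer vectors with sum $\Theta+d$, and define

$$\Phi(\gamma)=\min_{\nu\in\mathcal N}\ \sum_a\gamma_a\ln\frac{\Theta}{\nu_a}.$$

**Definition 3** (D'Hondt rounding [14]). Let $\gamma\ge0$ be a nonzero vector. Start from $j=0$ and, $\Theta$ times, increment a coordinate $j_a$ that minimizes $(j_a+1)/\gamma_a$. The resulting distribution $j/\Theta$ is the *D'Hondt rounding* of $\gamma$. The *D'Hondt model* applies this rounding at each step to the composition that remains to be emitted.

The successive minimum values are nondecreasing. If $\mu$ is the last one, then

$$j_a\le\mu\gamma_a\le j_a+1\quad\text{for all }a,\tag{10}$$

with equality on the left for the last incremented symbol. Summing gives $\mu\sum_b\gamma_b\le\Theta+d$, so

$$\frac{j_a}{\Theta}\le\Big(1+\frac d\Theta\Big)\frac{\gamma_a}{\sum_b\gamma_b}.\tag{11}$$

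In particular, an exhausted symbol receives probability zero.

**Theorem 2** (Input length for a fixed $\Theta$). *Let $\Theta\ge m$, and let $\gamma$ be any composition. Every one-to-one CCDM with table $\mathcal B_\Theta$ and composition $\gamma$ satisfies*

$$k\ln2\le\Phi(\gamma)+\ln(2\Theta).\tag{12}$$

*The D'Hondt model gives a one-to-one CCDM with*

$$k\ln2\ge\Phi(\gamma)-d\,\big(5+\ln(6\Theta)\big)-\ln2.\tag{13}$$

*Proof.* See Appendix B. ∎

The gap between (12) and (13) does not depend on $n$. Thus no error compensation gains more than $O(m\log\Theta)$ bits per block over D'Hondt rounding.

**Corollary 2** (Cost of a fixed $\Theta$). *For $Q\in\mathcal P_+$,*

$$\Lambda(\mathcal B_\Theta,Q)=\ln\Big(1+\frac{m-1}{\Theta}\Big)-\min_{\nu\in\mathcal N}\mathbb D\Big(Q\,\Big\|\,\frac{\nu}{\Theta+m-1}\Big).\tag{14}$$

*For fixed $Q$ and $\Theta\to\infty$, this equals $(m-1)/\Theta+O(\Theta^{-2})$. With the registers of [7] and $2^w>\Theta$, every limit point of the least loss per symbol is within $m2^{-w}+O(\Theta^{-2})$ of $(m-1)/\Theta$.*

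*Proof.* By (9), the minimum defining $\rho(x)$ may be taken over $\nu/\Theta$ with $\nu\in\mathcal N$. For $|x|<1/\Theta$, put $P_{\nu,x}(a)\propto\nu_a+\Theta x$. Then

$$\mathbb H(Q)-\rho(x)=\ln\Big(1+\frac d\Theta+mx\Big)-\min_{\nu\in\mathcal N}\mathbb D(Q\|P_{\nu,x}).$$

For large $\Theta$, some $\nu\in\mathcal N$ has $|\nu_a-(\Theta+d)Q(a)|<1$ for all $a$. The minimum is therefore $O(\Theta^{-2})$, uniformly in $x$. Now apply Theorem 1 with $x=0$ and $x=\pm2^{-w}$. ∎

The first-order loss is the same whether or not $Q$ itself belongs to $\mathcal B_\Theta$.

**Example 1.** For $m=\Theta=2$ we have $\mathcal N=\{(1,2),(2,1)\}$, so $\Phi(\gamma)$ is $\min(\gamma_1,\gamma_2)$ bits. This is attained by copying the input bits and then padding to the required composition.

## V. Optimal Tables

Equation (7) suggests a table that is dense near $Q$ and sparse elsewhere. Before optimizing it, we give an explicit model for finite $n$. It uses the Rényi divergence [16]

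$$\mathbb D_\alpha(Q\|P)=-\frac1{1-\alpha}\ln\sum_aQ(a)^\alpha P(a)^{1-\alpha},\qquad0<\alpha<1,$$

which is nondecreasing in $\alpha$ and at most $\mathbb D_1:=\mathbb D$.

**Lemma 2** (An explicit model). *Let $Q\in\mathcal P_+$, let $nQ$ be an integer vector, and let $0<\alpha<1$. Suppose that $F(P)\le\ell+\mathbb D_\alpha(Q\|P)$ for all $P\in\mathcal P$. Then there is a one-to-one CCDM with table $\mathcal B$, composition $nQ$, and*

$$k\ln2\ge n\mathbb H(Q)-n\ell-\frac{d\ln(n+1)}{1-\alpha}-\ln2.$$

*Proof.* Put $q=1/(1-\alpha)$ and $Q^\gamma=\prod_aQ(a)^{\gamma_a}$, and define $W(\gamma)=(|\mathcal T_\gamma|Q^\gamma)^q/Q^\gamma$. If the remaining composition is $\gamma$, of length $r$, let

$$u_a=Q(a)\left(\frac{\gamma_a}{rQ(a)}\right)^{q},\qquad Z=\sum_au_a,\qquad P=u/Z.$$

Then $u_a=W(\gamma-e_a)/W(\gamma)$ whenever $\gamma_a>0$. Also $\sum_aQ(a)^\alpha u_a^{1-\alpha}=\sum_a\gamma_a/r=1$, which gives $\ln Z=\mathbb D_\alpha(Q\|P)$.

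The model chooses an entry $B\le e^{F(P)}P\le e^\ell u$. Exhausted symbols receive probability zero. The ratios $u_a$ telescope and $W(0)=1$, so every final width is at most $e^{n\ell}/W(nQ)$. By (2), $W(nQ)\ge(n+1)^{-qd}e^{n\mathbb H(Q)}$. ∎

Identify $\mathcal P$, through its first $d$ coordinates, with a simplex of volume $1/d!$. Its *translative covering density* $\vartheta_d$ is characterized as follows [17]: the least number of translates of $r\mathcal P$ that cover an axis-parallel cube of side $L$ is

$$(\vartheta_d+o(1))\,d!\,(L/r)^d\qquad\text{as }L/r\to\infty.\tag{15}$$

Clearly $\vartheta_1=1$, and Januszewski [18] proved that $\vartheta_2=3/2$.

**Theorem 3** (Best table for the CCDM). *Fix $Q\in\mathcal P_+$ and let*

$$C_Q=2\pi\left(2\,\vartheta_{m-1}\,\Gamma\Big(\frac{m+1}2\Big)\sqrt{\textstyle\prod_aQ(a)}\right)^{2/(m-1)}.$$

1. *As $K\to\infty$, the infimum of $\Lambda(\mathcal B,Q)$ over tables of size at most $K$ is $(C_Q+o(1))K^{-2/(m-1)}$.*
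2. *Suppose that $nQ$ is an integer vector, $K\to\infty$, and $nK^{-2/(m-1)}/\ln n\to\infty$. The least value of $\ln|\mathcal T_{nQ}|-k\ln2$ over one-to-one CCDMs with such tables is $(C_Q+o(1))\,nK^{-2/(m-1)}$.*

*Proof.* See Appendix C. ∎

In particular, $C_Q=2\pi^2Q(1)Q(2)$ for $m=2$, and $C_Q=6\pi\sqrt{Q(1)Q(2)Q(3)}$ for $m=3$. For comparison, $\mathcal B_\Theta$ has size $K\sim\Theta^d/d!$, so its loss has order $K^{-1/(m-1)}$.

For sphere shaping, (8) only requires the table to follow a curve. The exponent then does not depend on the alphabet.

**Theorem 4** (Best table for sphere shaping). *Fix the constraint (4), and let*

$$\kappa=\sum_aQ(a)|E_a-\bar E|,\qquad\sigma^2=\sum_aQ(a)(E_a-\bar E)^2.$$

*As $K\to\infty$, the infimum of $\Lambda^\circ(\mathcal B,Q)$ over tables of size at most $K$ is*

$$(C^\circ+o(1))K^{-2},\qquad C^\circ=\frac{\pi^2\kappa^2}{2\sigma^2}\le\frac{\pi^2}2.$$

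*Proof.* See Appendix D. ∎

The size $K$ counts distinct $m$-ary distributions, not bits of storage. A coder that forms each symbol from $d$ binary decisions, for example, generates a large product table from $d$ small ones. Also, the optimal entries need more digits than those of a uniform table of equal size. By (11), storing them as multiples of $1/\Theta$ raises $F$, and hence the loss, by at most $d/\Theta$.

## VI. Results

### A. Balanced Binary Codes

For the balanced codes studied in [6] and [7], the best table can be found for every $K$.

**Corollary 3** (Balanced codes). *For $Q=(\frac12,\frac12)$ and $K\ge0$, the largest asymptotic CCDM rate over tables of size at most $K$ is $\ln(2\cos\psi)$, where $\psi=\pi/(K+3)$. It is attained by the entries $(p_i^*,1-p_i^*)$ with*

$$p_i^*=\frac{\sin(i\psi)}{2\cos\psi\,\sin((i+1)\psi)},\qquad i=0,\dots,K+1.$$

*Proof.* Adding entries cannot lower the rate. So let the entries be $(p_i,1-p_i)$ with $0=p_0<\dots<p_{K+1}=1$. Each vector $(p_{i+1},1-p_i)$ is blocking. Conversely, if $v$ is blocking and $i$ is the largest index with $p_i<v_1$, then $v\le(p_{i+1},1-p_i)$. By (6), the rate is

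$$-\tfrac12\ln\max_{0\le i\le K}\,p_{i+1}(1-p_i).$$

Put $\chi=1/(4\cos^2\psi)$. We have $1-p_i^*=\sin((i+2)\psi)/(2\cos\psi\,\sin((i+1)\psi))$. Hence $p_0^*=0$, $p_{K+1}^*=1$, and $p_{i+1}^*(1-p_i^*)=\chi$ for all $i\le K$. The $p_i^*$ increase because $\chi>1/4$.

If another table had all products below $\chi$, induction on $i$ would give $p_i<p_i^*$ for $1\le i\le K+1$. This contradicts $p_{K+1}=1$. ∎

The value $\ln(2\cos\psi)$ is Chien's capacity of binary sequences whose running digital sum takes $K+2$ values [19]. The $p_i^*$ are the transition probabilities of the corresponding maximum-entropy chain. What Corollary 3 adds is the converse: with $K$ probabilities, unlimited memory gives no higher rate than this chain.

Table I compares the losses. Its second column evaluates the sum in (1) on the sorted sequence, with $\epsilon=1/(2\Theta)$, $w=\infty$ and $n\to\infty$. In nats per symbol this is

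$$\frac12\left[\ln(1+\epsilon)+\ln(1+2\epsilon)+\frac{\epsilon}{1+\epsilon}\ln\frac{1+2\epsilon}{\epsilon}\right].$$

**Table I.** Asymptotic rate-loss of balanced codes, in bits per symbol.

| $\Theta$ | Bound of [7] | Optimum for $\mathcal B_\Theta$ | Best table of size $\Theta-1$ |
|---|---|---|---|
| 16 | 0.143 | 0.0850 | 0.0221 |
| 64 | 0.0440 | 0.0222 | 0.00164 |
| 256 | 0.0130 | 0.00561 | 0.000107 |

Thus 15 optimally placed probabilities do as well as the 63 probabilities of a six-bit uniform model.

### B. A 16-ary Target

The non-binary example of [7] is $Q(a)\propto e^{-0.004a^2}$ on the amplitudes $1,3,\dots,31$. Its smallest probability exceeds $0.003$. Put $N=\Theta+15$. Rounding $Q$ to denominator $N$ and using $\mathbb D(Q\|P)\le\sum_a(Q(a)-P(a))^2/P(a)$ bounds the last term of (14) by $16N^{-2}/(0.003-1/N)$.

It follows that the least CCDM loss exceeds $1.2\cdot10^{-3}$ bits per symbol for $\Theta=2^{14}$. It is below $6.7\cdot10^{-4}$ bits for $\Theta=2^{15}$. With a power-of-two $\Theta$, 15 model bits are therefore necessary and sufficient for an asymptotic loss below $10^{-3}$ bits.

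With optimized tables, the CCDM loss for this target decays as $K^{-2/15}$. For sphere shaping with $E_a=a^2$, we have $\kappa\approx114.5$ and $\sigma\approx160.5$. Its loss is asymptotically about $3.6\,K^{-2}$ bits per symbol.

## VII. Conclusions

We determined the asymptotic rate of one-to-one AC-DMs with any finite table of branching probabilities, under exact interval arithmetic and a constant-composition or convex type constraint. For a fixed scaling factor $\Theta$, the CCDM bound of [7] can be improved to (14) and no further. For optimized tables we found the exponent and leading constant for both the CCDM and sphere shaping. When $m\ge4$, the CCDM constant contains a covering density that we have not evaluated.

The converse applies to coders that partition their intervals as in (3). It does not cover overlapping-interval schemes such as [9]. For finite registers, our bounds for $\mathcal B_\Theta$ agree to first order when $2^w/\Theta\to\infty$. They leave the exact loss open when $2^w$ is comparable to $\Theta$.

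## Appendix A: Proof of Theorem 1

Lemma 1, applied to each $v\in\mathcal V$, gives the upper bound $\rho(-\delta)$. The right side of (6) equals $\rho(0)$. It remains to achieve $R:=\rho(\delta)$. We may assume that $R>0$, since forced symbols achieve rate zero. Let $h(\theta)=\max_{P\in\mathcal Q}\langle\theta,P\rangle$.

**Lemma 3** (One step). *For all $\theta\in\mathbb R^m$ and $\mu\ge0$, some $B\in\mathcal B$ satisfies*

$$\theta_a+\mu\ln(B(a)+\delta)\le h(\theta)-\mu R\qquad\text{whenever }B(a)>0.\tag{16}$$

*Proof.* If $\mu=0$, take the point mass at a symbol that minimizes $\theta_a$.

If $\mu>0$, put $l_a=R+(\theta_a-h(\theta))/\mu$, so that $h(l)=R$. Suppose that no entry satisfies (16). Then every $B$ has a symbol $a$ with

$$B(a)>0\quad\text{and}\quad-\ln(B(a)+\delta)<l_a.$$

For each $a$, let $v_a$ be the smallest value $B(a)$ with these two properties. Such a value exists, as the entry $e_a$ shows. Then $v\in\mathcal V$ and $-\ln(v_a+\delta)<l_a$ for every $a$. Hence $\rho(\delta)<h(l)=R$, a contradiction. ∎

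We now follow Blackwell [13]. If symbol $c_t$ is emitted using entry $B_t$, put

$$g_t=\big(e_{c_t},\,-\ln(B_t(c_t)+\delta)\big)\in\mathbb R^{m+1}.$$

Let $\bar g_t$ be the average of $g_1,\dots,g_t$. Let $z_t$ be its Euclidean projection onto $\mathcal Z=\mathcal Q\times[R,\infty)$, and let $\Delta_t=\|\bar g_t-z_t\|$. Then $\bar g_t-z_t=(\theta,-\mu)$ with $\mu\ge0$. The projection maximizes the inner product with this vector over $\mathcal Z$, so $\langle(\theta,-\mu),z_t\rangle=h(\theta)-\mu R$.

The model takes $B_1$ arbitrarily and takes $B_{t+1}$ from Lemma 3. Every next symbol of positive probability then satisfies $\langle\bar g_t-z_t,\,g_{t+1}-z_t\rangle\le0$. Therefore

$$(t+1)^2\Delta_{t+1}^2\le\|t(\bar g_t-z_t)+(g_{t+1}-z_t)\|^2\le t^2\Delta_t^2+\|g_{t+1}-z_t\|^2.$$

All $g_t$ and $z_t$ lie in a fixed bounded set. Thus $t\Delta_t=O(\sqrt t)$, uniformly over prefixes of positive width.

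Fix $\eta\in(0,1)$ and use this rule for $n'=\lfloor(1-\eta)n\rfloor$ symbols. By (3), each resulting prefix of positive width has width at most $e^{-n'R+O(\sqrt n)}$. Its composition is $n'Q'+O(\sqrt n)$ for some $Q'\in\mathcal Q$. We complete it with forced symbols, which do not increase the width.

- For constant composition, $Q'=Q$ has full support. For large $n$ the prefix composition is at most $\gamma_n$, and we append the missing symbols.
- For multiple compositions, fix an interior point $Q_0\in\mathcal P_+$ of $\mathcal Q$. Append a sequence of composition $(n-n')Q_0+O(1)$. The total composition is $n'Q'+(n-n')Q''$, where $Q''$ has sum one and tends to $Q_0$ uniformly. For large $n$ we have $Q''\in\mathcal Q$, so the type lies in $\mathcal Q$ by convexity.

This gives a one-to-one DM with $k\ln2\ge n'R-O(\sqrt n)$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

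## Appendix B: Proof of Theorem 2

The main step is that $\Phi$ is a potential for the D'Hondt model until few symbols remain. Put $n_0=2\Theta+3m$.

**Lemma 4** (Potential). *Let the composition $\gamma$ have length $r>n_0$ and D'Hondt rounding $j/\Theta$. If $j_a\ge1$, then*

$$\Phi(\gamma)\le\Phi(\gamma-e_a)+\ln(\Theta/j_a).$$

*Proof.* Put $\gamma'=\gamma-e_a$, and let $\nu\in\mathcal N$ attain $\Phi(\gamma')$. Since $\Phi(\gamma)\le\Phi(\gamma')+\ln(\Theta/\nu_a)$, it suffices to show that $j_a\le\nu_a$.

Moving one unit of $\nu$ from $b$ to $c$ cannot lower the objective. Hence, whenever $\nu_b\ge2$,

$$\gamma'_c\ln\Big(1+\frac1{\nu_c}\Big)\le\gamma'_b\ln\Big(1+\frac1{\nu_b-1}\Big),$$

and this also holds for $c=b$. Let $1/\lambda>0$ be the maximum of the left side over $c$. Using $1/(x+\frac12)\le\ln(1+1/x)\le1/x$ for $x>0$, we obtain

$$\nu_b-1\le\lambda\gamma'_b\le\nu_b+\tfrac12\qquad\text{for all }b.\tag{17}$$

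The left inequality is trivial when $\nu_b=1$. Summing the right inequality gives $\lambda(r-1)\le\Theta+\frac{3m}2-1$, so $\lambda<\frac12$.

Suppose that $j_a\ge\nu_a+1$. By (17) and (10),

$$\lambda\gamma_a=\lambda\gamma'_a+\lambda<\nu_a+1\le\mu\gamma_a,$$

so $\lambda<\mu$. For $b\ne a$ with $\nu_b\ge2$, (17) gives $\gamma_b>0$, and therefore

$$j_b+1\ge\mu\gamma_b>\lambda\gamma_b\ge\nu_b-1.$$

Thus $j_b\ge\nu_b-1$, which also holds when $\nu_b=1$. Summing over all symbols gives $\Theta\ge(\Theta+d)+1-d$, a contradiction. ∎

We now prove Theorem 2. Inequality (12) follows from Lemma 1 and (9), because $\nu_a/\Theta\ge1/\Theta$.

For (13), consider a sequence of positive width in the D'Hondt model. It has composition $\gamma$. Let $\gamma'$ be the composition of its last $r=\min(n,n_0)$ symbols. By Lemma 4, the earlier symbols contribute a factor of at most $e^{\Phi(\gamma')-\Phi(\gamma)}$ to the width. By (11), the last $r$ symbols contribute at most $(1+d/\Theta)^r/|\mathcal T_{\gamma'}|$.

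The integers $\max(1,\lceil\Theta\gamma'_a/r\rceil)$ have sum less than $\Theta+m$, so they can be raised to a vector in $\mathcal N$. This shows that $\Phi(\gamma')\le r\mathbb H(\gamma'/r)$. By (2), the width is at most

$$e^{-\Phi(\gamma)}(r+1)^d\,e^{rd/\Theta}.$$

Since $r\le5\Theta$, inequality (13) follows. ∎

## Appendix C: Proof of Theorem 3

Say that $B$ *serves* $P$ at level $\lambda$ if $B\le e^\lambda P$. The distributions served by $B$ at level $\lambda$ form the set

$$e^{-\lambda}B+(1-e^{-\lambda})\mathcal P.\tag{18}$$

This is a translate of $(1-e^{-\lambda})\mathcal P$. It contains $B$ and has diameter at most $\lambda$ in the maximum norm. Conversely, every translate of $(1-e^{-\lambda})\mathcal P$ that lies in $\mathcal P$ has the form (18) for some $B\in\mathcal P$.

**Lemma 5** (Covering). *Put $A=C_Q^{d/2}$.*

*(a) Let $0<A'<A$. For all small $\ell>0$, every table with $F(P)\le\ell+\mathbb D(Q\|P)$ for all $P\ge Q/2$ has size greater than $A'\ell^{-d/2}$.*

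*(b) Let $\frac12\le\alpha<1$ and $A''>A\alpha^{-d/2}$. For all small $\ell>0$, some table of size at most $A''\ell^{-d/2}$ has $F(P)\le\ell+\mathbb D_\alpha(Q\|P)$ for all $P\in\mathcal P$.*

*Proof.* Write $P=Q+\sqrt\ell\,x$, where $(x_1,\dots,x_d)\in\mathbb R^d$ and $x_m=-\sum_{a\le d}x_a$. For $0<\alpha\le1$, Taylor expansion gives

$$\ell+\mathbb D_\alpha(Q\|P)=(\phi_\alpha(x)+o(1))\,\ell,\qquad\phi_\alpha(x)=1+\frac\alpha2\sum_{a=1}^m\frac{x_a^2}{Q(a)},$$

uniformly for bounded $x$ as $\ell\to0$.

The quadratic form $\sum_ax_a^2/Q(a)$ on $\mathbb R^d$ has determinant $1/\prod_aQ(a)$. Also $\int_{\mathbb R^d}(1+\|z\|^2)^{-d}\,\mathrm dz=\pi^{d/2}\Gamma(d/2)/\Gamma(d)$. A linear change of variables gives

$$\vartheta_d\,d!\int_{\mathbb R^d}\phi_\alpha(x)^{-d}\,\mathrm dx=A\alpha^{-d/2}.\tag{19}$$

(a) By (19), there are finitely many disjoint closed axis-parallel cubes $G_i$ with

$$\vartheta_d\,d!\sum_i\operatorname{vol}(G_i)\,M_i^{-d}>A',\qquad M_i=\max_{G_i}\phi_1.$$

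For small $\ell$, every point of $Q+\sqrt\ell\,G_i$ is at least $Q/2$, and so it is served at level $(M_i+o(1))\ell$. By (15) and (18), this takes at least

$$(\vartheta_d-o(1))\,d!\operatorname{vol}(G_i)\,M_i^{-d}\,\ell^{-d/2}$$

entries. These entries lie within $O(\ell)$ of the cube $Q+\sqrt\ell\,G_i$, whereas distinct cubes are separated by a distance of order $\sqrt\ell$. Hence the entries are different for different cubes, and none is a point mass. Summing over $i$ proves (a).

(b) Fix $L$ and $\eta>0$. Tile $[-L,L]^d$ by cubes $G_i$ so small that

$$\vartheta_d\,d!\sum_i\operatorname{vol}(G_i)\Big(\min_{G_i}\phi_\alpha\Big)^{-d}\le A\alpha^{-d/2}+\eta.$$

Let $\lambda_i$ be the minimum of $\ell+\mathbb D_\alpha(Q\|P)$ on $Q+\sqrt\ell\,G_i$. Cover this cube with the least number of translates of $(1-e^{-\lambda_i})\mathcal P$. For small $\ell$ these translates lie in $\mathcal P$, so each defines an entry by (18). By (15), this uses at most $(A\alpha^{-d/2}+\eta+o(1))\ell^{-d/2}$ entries in total.

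Every remaining $P$ lies in a shell $t<\|P-Q\|_\infty\le2t$, where $t=2^jL\sqrt\ell<1$ for some integer $j\ge0$. The total variation distance $V$ between $P$ and $Q$ exceeds $t$, and $\big(\sum_a\sqrt{P(a)Q(a)}\big)^2\le1-V^2$. Therefore

$$\mathbb D_\alpha(Q\|P)\ge\mathbb D_{1/2}(Q\|P)\ge t^2.$$

By (11), the D'Hondt rounding of $P$ with $\Theta=\lceil d/t^2\rceil$ serves $P$ at level $t^2$. This rounding lies within $2t+t^2\le3t$ of $Q$. At most $(6t\Theta+1)^d=O(t^{-d})$ entries thus serve the whole shell.

Summing over the shells gives $O(L^{-d}\ell^{-d/2})$ entries, with a constant that depends only on $d$. Choosing $L$ large and $\eta$ small proves (b). ∎

We now prove Theorem 3. For the lower bounds, put $\ell=(A'/K)^{2/d}$. By part (a), for large $K$ every table of size at most $K$ has some $P\ge Q/2$ with $F(P)-\mathbb D(Q\|P)>\ell$. Hence $\Lambda(\mathcal B,Q)>\ell$ by (7). Lemma 1 with $v=e^{F(P)}P\ge Q/2$ also gives, for composition $nQ$,

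$$k\ln2\le n\mathbb H(Q)-n\ell+\ln\frac4{\min_aQ(a)}.$$

For the upper bounds, put $\ell=(A''/K)^{2/d}$ and take the table from part (b). It has $\Lambda(\mathcal B,Q)\le\ell$, since $\mathbb D_\alpha\le\mathbb D$. For composition $nQ$, Lemma 2 gives $k\ln2\ge n\mathbb H(Q)-n\ell-O(\ln n)$.

By (2), $\ln|\mathcal T_{nQ}|=n\mathbb H(Q)-O(\ln n)$. Both statements follow by letting $A'\uparrow A$, $\alpha\uparrow1$ and $A''\downarrow A$ after taking the limit in $K$. ∎

## Appendix D: Proof of Theorem 4

Let $N(\ell)$ be the least size of a table that serves every $P_\beta$, $\beta\ge0$, at level $\ell+\mathbb D(Q\|P_\beta)$. By (8), it suffices to show that

$$\lim_{\ell\to0}N(\ell)\sqrt\ell=\frac\kappa2\int_{\mathbb R}\frac{\mathrm dx}{\phi(x)}=\frac{\pi\kappa}{\sqrt2\,\sigma},\qquad\phi(x)=1+\frac{\sigma^2x^2}2.\tag{20}$$

The function $\beta\mapsto\mathbb D(Q\|P_\beta)$ and its derivative vanish at $\beta_0$. Its second derivative is the variance of the energy under $P_\beta$. The allowed level at $\beta=\beta_0+\sqrt\ell\,x$ is therefore $(\phi(x)+o(1))\ell$, uniformly for bounded $x$.

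One distribution can serve all $P_\beta$ with $\beta\in J$ at level $\lambda$ if and only if

$$\sum_a\inf_{\beta\in J}P_\beta(a)\ge e^{-\lambda}.$$

The derivative of $P_\beta(a)$ is continuous in $\beta$ and equals $Q(a)(\bar E-E_a)$ at $\beta_0$. The negative values among these derivatives sum to $-\kappa/2$. For sets $J$ in a shrinking neighborhood of $\beta_0$, the left side is thus $1-(\kappa/2+o(1))\operatorname{diam}J$. In such a neighborhood, and as $\lambda\to0$, the largest diameter that one entry can serve is $(2/\kappa+o(1))\lambda$, and intervals attain it.

*Lower bound.* Take finitely many disjoint compact intervals $G_i$. Serving $\beta_0+\sqrt\ell\,G_i$ requires at least

$$\Big(\frac\kappa2-o(1)\Big)\frac{|G_i|}{\sqrt\ell\,\max_{G_i}\phi}$$

entries. For small $\ell$, no entry serves points of two such intervals at level $O(\ell)$, and a point mass serves none. Lower Riemann sums give the lower bound in (20).

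*Upper bound.* Fix $L$ and $\eta>0$, and tile $[-L,L]$ by short intervals. Upper Riemann sums show that, for small $\ell$, the range $|\beta-\beta_0|\le L\sqrt\ell$ can be served by at most $\big(\pi\kappa/(\sqrt2\sigma)+\eta\big)/\sqrt\ell$ entries.

Since $F\le\ln m$ and $\mathbb D(Q\|P_\beta)\to\infty$ as $\beta\to\infty$, only a fixed compact range of $\beta$ needs further entries. On this range $\mathbb D(Q\|P_\beta)\ge c(\beta-\beta_0)^2$ for some $c>0$. Moreover, $|\partial_\beta\ln P_\beta(a)|\le E_{\max}-E_{\min}$, so $P_{\beta'}$ serves $P_\beta$ at level $(E_{\max}-E_{\min})|\beta-\beta'|$.

A shell $t<|\beta-\beta_0|\le2t$ within this range is therefore served by $O(1/t)$ entries, placed at a spacing of order $t^2$. Summing over $t=2^jL\sqrt\ell$ gives $O(1/(L\sqrt\ell))$ entries. Letting $L\to\infty$ and $\eta\to0$ proves (20). Finally, $\kappa\le\sigma$ by the Cauchy–Schwarz inequality. ∎
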